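\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{{\bf B}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Universal posterior marginals for a discrete vector\\ learned from isotropic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector with $N$ independent, identically distributed components from a finite alphabet is inferred from data whose law is equivariant under orthogonal transformations. A vanishing random fraction of the components is revealed as a symmetry breaking field. With no other assumption on the data, we prove that the posterior marginals are distributed as in a scalar Gaussian channel. For a uniform binary prior, this gives a universal curve relating the best binary estimator to Gibbs learning. Under moment bounds, both ends of the curve persist on vanishing scales. In particular, if the number of errors of some estimator has fifth moment at most $k^5$, where $\ln^5N\ll k\ll N$, then in a suitable field the best binary estimator makes $2/\pi$ times as many errors as a Gibbs sample, up to $o(k)$.
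\end{abstract}

Mean field calculations in learning theory often end with the same picture: a Bayesian observer sees each component of a high-dimensional signal as if it had passed through a scalar Gaussian channel. Copelli, Van den Broeck and Opper~\cite{CVO} met it in a replica symmetric study of the unsupervised learning of a binary direction. They found that the overlap $R_{bb}$ of the best binary estimator is a function of the Gibbs overlap $R_G$ alone, with limiting forms $R_{bb}\simeq\sqrt{2R_G/\pi}$ and $1-R_{bb}\simeq(2/\pi)(1-R_G)$. For linear channels the picture is known as the decoupling principle~\cite{Tanaka,GV}. The associated replica formulas have been proved for Gaussian designs and Gaussian noise~\cite{RP,LM,BKMMZ}, and for rotationally invariant linear models at high temperature~\cite{LFSW}. Formulas for networks of such models were proposed in~\cite{Reeves}, and the role of symmetry in Bayesian inference is discussed in~\cite{Semerjian}. These proofs solve a particular ensemble and determine the total error up to $o(N)$.

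In this paper we derive the Gaussian picture, and the curve of~\cite{CVO}, from rotational symmetry and an infinitesimal field (Theorem~\ref{main}). We use no independence, smoothness or self-averaging of the data, and the model may depend on $N$ in any way. For binary vectors we then reach scales that a free energy per component does not resolve. Under moment bounds, the first limiting form holds for overlaps $1/N\ll R_G\ll1$ (Theorem~\ref{poor}), and the second holds down to a polylogarithmic number of errors (Theorem~\ref{few}). The position of a given model on the curve is not determined by symmetry, and we do not compute it.

Our setting is the following. The components of $\B$ are independent with law $P_0$, whose support ${\cal A}\subset\R$ is a fixed finite set of at least two letters. The \emph{binary} case is that of $P_0$ uniform on $\pm1$. The data $D$ lie in a standard Borel space on which $O(N)$ acts measurably, and have law $P_x$ when the signal is $x\in\R^N$. We call the model \emph{isotropic} if
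\begin{equation}\label{iso}
D\sim P_x\quad\Longrightarrow\quad OD\sim P_{Ox}\qquad\text{for all }O\in O(N).
\end{equation}
In the binary case only the sphere $|x|^2=N$ matters. The model of~\cite{CVO} is isotropic for any number of patterns and any law of their projection on $\B$, however singular. So are perceptrons with noisy or noiseless labels and a rotationally invariant input matrix, spiked matrices and tensors in invariant noise, and any equivariant function of such data.

As in~\cite{CVO}, a small symmetry breaking field is needed. Choose $\varepsilon=\varepsilon_N$ with $\varepsilon\to0$ and $\varepsilon N\to\infty$. Draw $t$ uniformly from $[\varepsilon,2\varepsilon]$, and put each index in a set $K$ independently with probability $t$. The learner observes $D,t,K$ and $B_K$. Indices outside $K$ are called hidden. We write $\mu$ for the posterior, $\av{\cdot}$ for the average over a sample $x\sim\mu$, and $\mu_I$ for the marginal on $I$. Tuples $I$ are always ordered and have distinct entries. In the binary case, with $m_i=\av{x_i}$, put
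\begin{align}
R_G&=\frac1N\sum_{i\notin K}m_i^2,& R_{bb}&=\frac1N\sum_{i\notin K}|m_i|,\\
n_G&=\frac12\sum_i(1-m_i^2),& n_{bb}&=\frac12\sum_i(1-|m_i|).
\end{align}
Given the observations, these are the expected overlaps and numbers of errors of a Gibbs sample and of the best binary vector ${\rm sign}(m_i)$. The letters $c,C$ denote positive constants independent of $N$ and of the model.

The field weakens the correlations in the posterior. This is the pinning lemma~\cite{Montanari}, and the passage from pairs to tuples is also known~\cite{BCO}. We need the following form. Let $G=G(\mu)$ be the sum over $i\ne j$ of the mutual information of $x_i$ and $x_j$ under $\mu$. Let $E_i(t)$ be the entropy of $B_i$ given $D,K,B_{K\setminus i}$, at fixed $t$.

\begin{lemma}\label{pin}
We have $\E G\le\varepsilon^{-1}\sum_i[E_i(\varepsilon)-E_i(2\varepsilon)]$. For any set $W$ of indices and $n\ge2$, in total variation,
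\begin{equation}\label{dec}
\sum_{n\text{-tuples }I\subset W}\Big\|\mu_I-\bigotimes_{i\in I}\mu_i\Big\|^2\le C_n|W|^{n-2}(|W|+G).
\end{equation}
\end{lemma}

\begin{proof}
The derivative $-E_i'(t)$ is the sum over $j\ne i$ of the mutual information of $B_i$ and $B_j$ given $D,K,B_{K\setminus\{i,j\}}$. Hence $\E[G\mid t]\le-\sum_iE_i'(t)$, which we integrate. Next let $y_i^a=1\{x_i=a\}-\mu_i(a)$, and let a prime mark a second sample. For $s\ge2$, the inequalities of Schwarz and Pinsker give
\[
\sum_{i_1,\dots,i_s\in W}\Big\langle\prod_{l}y_{i_l}^{a_l}\Big\rangle^2
=\Big\langle\prod_l\sum_{i\in W}y_i^{a_l}(y_i^{a_l})'\Big\rangle
\le|W|^{s-2}\max_a\sum_{i,j\in W}\av{y_i^ay_j^a}^2,
\]
and the last sum is at most $|W|+G$. Expanding $\mu_I$ in these central moments gives eq.~\ref{dec}.
\end{proof}

By the case $n=2$, if $|W|=O(k)$ and $G=o(k^2)$ with $k\to\infty$, then any sum $\sum_{i\in W}g_i(x_i)$ of bounded terms has posterior variance $o(k^2)$. We refer to this as the law of large numbers.

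We first consider the macroscopic scale. Let $\Xi_N=N^{-1}\sum_i\delta_{(B_i,\mu_i)}$. Let $\Xi^{(r)}$ be the joint law of $b\sim P_0$ and of its posterior given $\sqrt r\,b+z$, with $z$ standard normal. For $r=\infty$ the input is known exactly.

\begin{theorem}\label{main}
For every sequence of isotropic models, the L\'evy--Prokhorov distance from $\Xi_N$ to the curve $\{\Xi^{(r)}:0\le r\le\infty\}$ tends to zero in probability. In the binary case, consequently,
\begin{equation}\label{curve}
R_{bb}=1-2H\Big(F_B^{-1}\big(\sqrt{R_G}\big)\Big)+o(1)
\end{equation}
in probability, where $H(u)=\Pr(z>u)$ and $F_B(u)^2=\E\tanh(uz+u^2)$.
\end{theorem}

\begin{proof}
Pass to a subsequence along which $\Xi_N$ converges in law to a random $\Xi$. Since $\E G\le CN/\varepsilon=o(N^2)$, the law of large numbers gives $\Xi(a,d\pi)=\pi(a)\lambda(d\pi)$ for a random law $\lambda$ on the simplex. The first marginal of $\Xi$ is $P_0$. Thus $\Xi$ is the law of the input and the posterior in the channel $W_a(d\pi)=\pi(a)\lambda(d\pi)/P_0(a)$. We identify this channel through its Hellinger transform~\cite{LeCam}, defined for probability vectors $w$ on ${\cal A}$ by
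\[
\varphi(w)=\int\prod_a\big(\pi(a)/P_0(a)\big)^{w_a}\,\lambda(d\pi),\qquad 0^0=1.
\]

For a $d$-tuple $I$ and any $x\in\R^d$, let $Q_x^I$ be the law of the observations when $B_I$ is replaced by $x$ and $K$ is conditioned to miss $I$. For vectors $x^\alpha$ and positive weights $\theta_\alpha$ of sum one, let ${\cal H}_N$ be the average over $I$ of $\int\prod_\alpha(dQ^I_{x^\alpha})^{\theta_\alpha}$. By eq.~\ref{iso}, ${\cal H}_N$ depends on the vectors only through their Gram matrix. If they are words in ${\cal A}^d$, the integral is the mean of $\prod_\alpha(\mu_I(x^\alpha)/P_0^{\otimes d}(x^\alpha))^{\theta_\alpha}$ given $K\cap I=\emptyset$. This is a bounded continuous function of $\mu_I$, so eq.~\ref{dec} yields
\begin{equation}\label{hell}
{\cal H}_N\longrightarrow\E\prod_{l=1}^d\varphi\Big(\sum_\alpha\theta_\alpha\delta_{x_l^\alpha}\Big).
\end{equation}

We begin with two vectors and equal weights, following an idea of Schoenberg~\cite{Schoenberg}. Let $d$ be a multiple of $|{\cal A}|$, and consider the centred sphere in $\R^d$ through the words that use all letters equally often. On it, ${\cal H}_N=f_{N,d}(|x^1-x^2|^2)$ is a positive semidefinite kernel with values in $[0,1]$. Let $f$ be a pointwise cluster point as $N\to\infty$ and then $d\to\infty$.

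Take finitely many $s_\alpha>0$ and orthonormal vectors $e_{\alpha,l}$, $l\le m$. The points $\sqrt{s_\alpha}\,e_{\alpha,l}$ are affinely independent, so they embed isometrically in our sphere for large $d$. Giving them coefficients $c_\alpha/m$ and letting $m\to\infty$, we find $\sum c_\alpha c_\beta f(s_\alpha+s_\beta)\ge0$. In particular $f$ is bounded and midpoint convex on $(0,\infty)$, hence continuous. A continuous function with this positivity property is the two-sided Laplace transform of a positive measure~\cite{Widder}. As $f\le1$, we obtain $f(s)=\E e^{-r's/8}$ for $s>0$, with a random variable $r'\in[0,\infty]$.

Write $\varphi_{ab}=\varphi(\frac12\delta_a+\frac12\delta_b)$. Let $x^2$ arise from the word $x^1$ by disjoint transpositions, $n_{ab}$ of which exchange the letters $a<b$. Then eq.~\ref{hell} reads
\[
\E\prod_{a<b}\varphi_{ab}^{2n_{ab}}=\E\prod_{a<b}e^{-n_{ab}r'(a-b)^2/4}.
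\]
Moments determine the law of a bounded vector. So almost surely there is a single $r\in[0,\infty]$ with
\begin{equation}\label{mid}
\varphi_{ab}=e^{-r(a-b)^2/8}\qquad\text{for all }a\ne b.
\end{equation}
If $r=\infty$, the $W_a$ are mutually singular and $\Xi=\Xi^{(\infty)}$.

Now suppose that two families of words $x^\alpha$ and $y^\alpha$ have the same Gram matrix, and call $X$ and $Y$ the corresponding products in eq.~\ref{hell}. The concatenated families $x^\alpha x^\alpha$, $x^\alpha y^\alpha$ and $y^\alpha y^\alpha$ also share a Gram matrix. Hence $\E X^2=\E XY=\E Y^2$, and $X=Y$ almost surely.

We apply this with $d=4$. Label the positions by the even subsets $S\subset\{1,2,3\}$ for $x$ and by the odd subsets for $y$. For $\alpha\le3$, word $\alpha$ has letter $b_\alpha$ at position $S$ if $\alpha\in S$, and letter $a_\alpha$ otherwise. All further words are constant. Any two of three bits are uniform within a parity class, so the Gram matrices agree. With $v_\alpha=\theta_\alpha(\delta_{b_\alpha}-\delta_{a_\alpha})$ we get
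\begin{equation}\label{third}
\prod_{S\text{ even}}\varphi\Big(w+\sum_{\alpha\in S}v_\alpha\Big)=\prod_{S\text{ odd}}\varphi\Big(w+\sum_{\alpha\in S}v_\alpha\Big),
\end{equation}
almost surely for all rational parameters with $w\ge\sum_{\alpha\le3}\theta_\alpha\delta_{a_\alpha}$.

Let $r<\infty$. Taking $w=\delta_a$, all $v_\alpha=\theta(\delta_b-\delta_a)$ and $\theta\to0$ gives $q^3=q^4$ for $q=W_a\{\pi(b)>0\}$. Eq.~\ref{mid} excludes $q=0$. The $W_a$ are therefore equivalent, so $\ln\varphi$ is continuous on the simplex and smooth inside. By eq.~\ref{third} its third derivatives vanish. A quadratic polynomial is fixed by its values at the vertices and edge midpoints, whence $\ln\varphi(w)=-\frac r2{\rm Var}_w(a)$. This is the transform of the Gaussian channel. Since $\varphi$ is the Laplace transform of the vector of log-likelihood ratios, $\Xi=\Xi^{(r)}$.

In the binary case $\Xi^{(r)}$ gives $R_G=F_B^2(\sqrt r)$ and $R_{bb}=1-2H(\sqrt r)$, and eq.~\ref{curve} follows by continuity.
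\end{proof}

The parameter $r$ may depend on the data, so the theorem also applies at phase coexistence. It shows, for example, that isotropic data cannot determine a positive fraction of the hidden components with certainty unless almost all of them can be recovered. The field cannot be omitted in general: if $D=\pm\B$ with a biased random sign, then without it $R_{bb}=\sqrt{R_G}$.

Eq.~\ref{curve} says nothing about ratios when $R_G$ tends to $0$ or $1$. To treat these regimes we restrict ourselves from now on to the binary case, and use an identity that is exact at finite $N$. Let $\Lambda(x)$ be the density at $D$ of the absolutely continuous part of $P_x$ with respect to $P_{\B}$, in a jointly measurable version. Then $\mu(x)\propto\Lambda(x)$ for binary $x$ with $x_K=B_K$. Given $\B,t,K$, eq.~\ref{iso} shows that
\begin{equation}\label{field}
\Lambda(\cdot)\text{ and }\Lambda(O\,\cdot)\text{ have the same law whenever }O\B=\B.
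\end{equation}
For a hidden tuple $I$ and $S\subset I$, put $L_I(S)=\mu_I(B_I^S)/\mu_I(B_I)$, where $B_I^S$ is $B_I$ with the signs in $S$ reversed. Write $\mu^I=\mu(\,\cdot\mid x_I=B_I)$. Define an orthogonal map $T$ of $\R^4$ by
\[
(Th)_i=\tfrac12(h_1+h_2+h_3+h_4)-h_i .
\]

\begin{lemma}\label{four}
Given $\B,t,K$ and a hidden quadruple $I$, the joint law of $\mu^I$ and $(L_I(S))_{|S|\text{ even}}$ is unchanged when each of the six pairs $S$ is replaced by $I\setminus S$.
\end{lemma}

\begin{proof}
Let $O$ act as $T$ on $(B_ix_i)_{i\in I}$ and trivially on the other coordinates. It fixes $\pm B_I$ and sends $B_I^S$ to $B_I^{I\setminus S}$ when $|S|=2$. Apply eq.~\ref{field} and sum over the other coordinates.
\end{proof}

Define the local fields $h_i={\rm artanh}(B_im_i)$. If $\mu_I$ is a product measure, then $\ln L_I(S)=-2\sum_{i\in S}h_i$, and the exchange in Lemma~\ref{four} is $h\mapsto Th$. This calls for a variant of Kac's characterization of the normal law~\cite{Kac}.

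\begin{lemma}\label{kac}
Let $\sigma$ be an even measure on $\R$ with $\int e^{-|h|}d\sigma<\infty$. If $\sigma^{\otimes4}$ is $T$-invariant, then $\sigma$ is a multiple of a centred Gaussian law (possibly $\delta_0$) or of Lebesgue measure.
\end{lemma}

\begin{proof}
For $\sigma\ne0$, let $e^u$ be its convolution with the standard normal density. As $T$ is orthogonal, $\sum u(h_i)=\sum u((Th)_i)$. Differentiating in $h_1$ and $h_2$ gives $u''(y_1)+u''(y_2)=u''(y_3)+u''(y_4)$ for all $y$. So $u={\rm const}-\beta h^2/2$, and $\beta\ge0$ because $e^{u}=O(e^{|h|})$. The measure $e^{-y^2/2}\sigma(dy)$ then has Laplace transform proportional to $e^{(1-\beta)h^2/2}$, so it is Gaussian with variance $1-\beta\le1$.
\end{proof}

We can now treat the regime of poor performance.

\begin{theorem}\label{poor}
Consider isotropic binary models with $\E[R_G^2\mid t]\le\rho^2$ for all $t\in[\varepsilon,2\varepsilon]$, where $\rho\to0$ and $N\rho\to\infty$. Then $R_{bb}=\sqrt{2R_G/\pi}+o(\sqrt\rho)$ in probability.
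\end{theorem}

\begin{proof}
A bit of mean $m$ has entropy at least $\ln2-m^2$, so $\E G\le CN\rho/\varepsilon$. Apart from an exponentially unlikely event, at least $N/2$ indices are hidden. By eq.~\ref{dec}, a random hidden tuple of fixed length therefore satisfies $\E\|\mu_I-\bigotimes\mu_i\|^2=o(\rho)$.

For a random hidden quadruple, labelled $1,\dots,4$, put $y_i=B_im_i/\sqrt\rho$. Define $\tilde m_i$ and $\tilde y_i$ in the same way after conditioning $\mu$ on $\prod_Ix_i=\prod_IB_i$. Then
\[
|\tilde m_1-m_1|\le C\big(|\av{x_2x_3x_4}|+|\av{x_1x_2x_3x_4}|\big).
\]
The right side has mean square at most $C\,\E R_G^3+o(\rho)=o(\rho)$, so $\E|\tilde y-y|^2\to0$. By Lemma~\ref{four}, $(\tilde y,\mu^I)$ and $(T\tilde y,\mu^I)$ have the same law.

Let $s(y)$ be the second largest of the $|y_i|$. Since $\E s(y)^4\le\sum_{i<j}\E y_i^2y_j^2\le C$, the variables $s(y)^2$ are uniformly integrable. By the preceding paragraph, so are the $s(Ty)^2$. The function $s(y)+s(Ty)$ is continuous, homogeneous and zero only at the origin. Hence $|y|^2$ is uniformly integrable.

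Along a subsequence, the empirical law of the hidden $B_im_i/\sqrt\rho$ thus converges in law, together with its first two absolute moments, to some $\lambda$. The limit is even, by the law of large numbers and $R_G\to0$. The bound for five indices shows that conditioning on $B_I$ moves a typical $m_j$ by $o(\sqrt\rho)$. So the empirical law computed from $\mu^I$ is asymptotically the same, and for bounded continuous $\Psi$ and $F$,
\[
\E\,\Psi(\lambda)\int(F-F\circ T)\,d\lambda^{\otimes4}=0 .
\]
Thus $\lambda^{\otimes4}$ is almost surely $T$-invariant. By Lemma~\ref{kac}, $\lambda$ is a centred Gaussian law, whose mean absolute value is $\sqrt{2/\pi}$ times its standard deviation.
\end{proof}

We come finally to almost perfect learning, where the errors are carried by a vanishing fraction of the components.

\begin{theorem}\label{few}
Consider isotropic binary models in which some binary estimator ${\bf J}(D)$ has a number of wrong components with fifth moment at most $k^5$. Suppose that $k/N\to0$ and $\varepsilon k/\ln^5(N/k)\to\infty$. Then for every continuous $f$ on $[-1,1]$,
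\begin{equation}\label{profile}
\sum_i(1-m_i^2)f(B_im_i)=\frac{2n_G}{\pi}\int_{-1}^1f(y)\sqrt{\frac{1+y}{1-y}}\,dy+o(k)
\end{equation}
in $L^1$. In particular, with $f(y)=1/(2+2|y|)$,
\begin{equation}\label{twopi}
\E\,\Big|n_{bb}-\frac2\pi\,n_G\Big|=o(k).
\end{equation}
\end{theorem}

This fixes the ratio $n_{bb}/n_G$ whenever $n_G$ is of order $k$. Without isotropy the ratio can be $1/2$, when the errors are spread thinly as in a binary symmetric channel, or $1$, when they sit in a known set as in an erasure channel. The proof has to exclude both behaviours, and it uses a different rotation for each.

Let $\Delta$ be the set where $\B$ differs from ${\bf J}$. Inside posterior averages it denotes the same set for the sample $x$. Put $p_I=\mu(I\subset\Delta)$, $\ell=\ln(eN/k)$ and $\delta=\ell/(\varepsilon k)$, so that $\ell\delta^{1/4}\to0$. Concavity of the entropy gives $\sum_iE_i(\varepsilon)\le k\ell$, and therefore
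\begin{equation}\label{Gbound}
\E G\le\delta k^2 .
\end{equation}
We start with a counting bound that holds for arbitrary correlations.

\begin{lemma}\label{count}
Let $\mu'$ be a finite measure on $\{\pm1\}^N$ and $A\ge1$. For a triple $J$, let $w(J)$ be the largest $w$ such that the four configurations of one parity class on $J$ all have $\mu'$-weight in $[w,Aw]$, or zero if there is no such $w$. Then $\sum_Jw(J)\le(4+3A)\int|\Delta|^3d\mu'$.
\end{lemma}

\begin{proof}
Normalize $\mu'$ and define the $p$'s from it. If the class contains the configuration $\Delta\supset J$, then $w\le p_J$. Otherwise it consists of the cases where $\Delta\cap J$ is empty or a pair. For $w>0$ we then have $\mu'(\Delta\cap J=\emptyset)\le A\mu'(\Delta\cap J\ne\emptyset)$, so $\sum_{j\in J}p_j\ge1/(1+A)$. Also $w\le p_{J\setminus j}$ for each $j$. In both cases $w\le p_J+(1+A)\sum_{j\in J}p_jp_{J\setminus j}$. Sum over $J$ and use H\"older's inequality.
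\end{proof}

The next lemma excludes thinly spread errors. For $\theta\le1/24$ let
\[
W_\theta=\{i:\theta<p_i<1-\theta\},\qquad Z_\theta=\#\{i:\mu_i(B_i)\le\theta\}.
\]

\begin{lemma}\label{tail}
We have $\E Z_\theta=\E\sum_{i\notin W_\theta}\min(p_i,1-p_i)\le Ck(\theta^{1/4}+\ell\delta^{1/4})$. Moreover $\lim_{\theta\to0}\limsup_N\|Z_\theta\|_q/k=0$ for $1\le q<5$.
\end{lemma}

\begin{proof}
Let $G_i$ be the value of $G$ for $\mu(\,\cdot\mid i\in\Delta)$, and put $G'=\sum_{i\notin K}p_i\sqrt{G_i}$. Adding an index to $K$ multiplies its probability by $t/(1-t)$, and $\Delta$ is independent of $K$. Hence
\[
\E G'=\E\Big[\frac{1-t}{t}|\Delta\cap K|\sqrt G\Big]\le(k^2+k/\varepsilon)^{1/2}(\E G)^{1/2}\le2\sqrt\delta\,k^2 .
\]

Fix $\eta\le1/48$, and put $V=\{i:\eta<p_i\le2\eta\}$ and $\kappa=\eta|V|$. Call a pair \emph{bad} if $p_{jl}/(p_jp_l)\notin[\frac12,2]$. Relative entropy dominates the squared Hellinger distance, so a bad pair has mutual information at least $p_jp_l/12$. We bound three kinds of defect in $V$.

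First, at most $12|V|^2G/\kappa^2$ pairs are bad. Second, fix $i$ and consider the pairs $(j,l)$ for which neither $(i,j)$ nor $(i,l)$ is bad. The number of them that are bad for $\mu(\,\cdot\mid i\in\Delta)$ is at most $|V|^2\min(1,48G_i/\kappa^2)\le7|V|^2\sqrt{G_i}/\kappa$. Summing over $i$ gives at most $7|V|^3G'/\kappa^2$ triples. Third, at most $16|V|^4\eta\av{|\Delta|^4}/\kappa^4$ quadruples have $p_I>\eta^3/16$.

For a large constant $C_0$, let ${\cal E}$ be the event
\[
\kappa\ge C_0\big(1+\sqrt G+\sqrt{G'}+\eta^{1/4}\av{|\Delta|^4}^{1/4}\big).
\]
On ${\cal E}$, at least $|V|^4/2$ quadruples have none of these defects. In such a quadruple $p_{ijl}/(p_ip_jp_l)\in[\frac18,8]$ for every triple. The posterior probability of $\Delta\cap I=S$ therefore lies in $[\eta/2,2\eta]$ if $|S|=1$, and in $[\eta^3/16,64\eta^3]$ if $|S|=3$.

Label the quadruple $1,\dots,4$. With posterior probability at least $\eta^3/16$, the true vector has $\Delta\cap I=\{1,2,3\}$. In that case, with $\asymp$ meaning equality within a factor $2^{10}$,
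\[
L_I(j4)\asymp1,\qquad L_I(jl)\asymp\eta^{-2},\qquad L_I(I)\asymp\eta^{-2}\qquad(j\ne l,\ j,l\le3).
\]
The expected number of hidden quadruples with this pattern is thus at least $\E[\kappa^4;{\cal E}]/(32\eta)$. By Lemma~\ref{four} it equals the expected number with the pattern
\[
L_I(jl)\asymp1,\qquad L_I(j4)\asymp\eta^{-2},\qquad L_I(I)\asymp\eta^{-2}.
\]
In the second pattern, consider the four configurations of the parity class of $B_I$ that have $x_4\ne J_4$. Their weights are comparable to each other and at least $c\mu_I(B_I)$. Apply Lemma~\ref{count} to $\mu$ restricted to $\{i\in\Delta\}$, where $i$ is the fourth index. Given the observations, the expected number of such quadruples is at most $C\sum_i\av{|\Delta|^3;i\in\Delta}=C\av{|\Delta|^4}$. We conclude that $\E[\kappa^4;{\cal E}]\le C\eta k^4$. Together with the definition of ${\cal E}$, this gives
\[
\E\kappa\le Ck(\eta^{1/4}+\delta^{1/4}).
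\]

Now sum over $\eta=\theta/2,\theta/4,\dots$. Use the last bound for the at most $2\ell$ values $\eta\ge\theta k/N$, and $\kappa\le N\eta$ for the others. The indices with $p_i\ge1-\theta$ contribute at most $2\theta k$ on average. This proves the first claim. The second follows by interpolation, since $Z_\theta\le|\Delta|+2\av{|\Delta|}$ gives $\|Z_\theta\|_5\le3k$.
\end{proof}

To exclude erasures we need rotations by a small angle. The idea is that two vectors in a small set can be moved, with their sum held fixed, so that one of them leaves the set. Spherical harmonics and hypercontractivity were combined for a related purpose in~\cite{KR}. We use the following inequalities~\cite{Nelson,Borell}. If $g,g_b$ are standard Gaussian vectors with correlation $b\ge0$, and $U,U'$ have Gaussian measures $u,u'$, then
\begin{equation}\label{hyper}
\Pr(g\in U,\ g_b\in U')\le u^{1/q}(u')^{1/q'}\qquad\text{if }(q-1)(q'-1)\ge b^2
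\end{equation}
and $q,q'\ge1$. Under the same condition with $0<q,q'\le1$, the inequality is reversed. Below, $|\cdot|$ also denotes normalized surface measure.

\begin{lemma}\label{sphere}
There are absolute constants $c,C$ with the following property. Let $V,X$ be subsets of the unit sphere of $\R^n$ with $v=|V|\in[C/n,1/2]$ and $|X|\le cv$. Let $(u_1,u_2)$ be a uniform pair with $u_1\cdot u_2=-1/n$. It can be coupled to a pair $(\tilde u_1,\tilde u_2)$ with the same law and the same sum so that
\[
\Pr(u_1,u_2\in V;\ \tilde u_1\notin V\cup X;\ \tilde u_2\notin X)\ge cv^2 .
\]
\end{lemma}

\begin{proof}
Let ${\cal T}_a$ average a function over the points at inner product $a$. Its eigenvalue on harmonics of degree $d$ is $\E\omega^d$, where $\omega=a+{\rm i}\sqrt{1-a^2}\,\zeta$ and $\zeta$ is one coordinate of a uniform unit vector in $\R^{n-1}$. We have $d|\omega|^{d-1}\le1/(1-|\omega|)$ and $1-|\omega|^2=(1-a^2)(1-\zeta^2)$. Differentiating in $a$ therefore gives, on $L^2$,
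\begin{equation}\label{lip}
\|{\cal T}_a-{\cal T}_{a'}\|\le C|a-a'|\qquad(|a|\le1/4),
\end{equation}
the case $|a'|>1/2$ being trivial. On functions of mean zero, ${\cal T}_0$ has norm at most $1/(n-1)$. So $v(u)=\Pr(u_2\in V\mid u_1=u)$ satisfies
\begin{equation}\label{slice}
\|v(\cdot)-v\|_2\le C\sqrt v/n .
\end{equation}

We next choose an angle. Apply eq.~\ref{hyper} to the cone over $V$, with correlation $\tau=1-c_1/\ln(1/v)$ for a small constant $c_1$, and $q=q'=1+\tau$. Given that $g$ is in the cone, $g_\tau$ leaves it with probability at least $1-e^{-c_1/2}$. The angle between the two vectors is independent of the direction of $g$. It is at most $C\sqrt{1-\tau}$ with probability tending to one as $n\to\infty$, uniformly in $v$. Hence there is an angle $\gamma$, with $\gamma^2\le Cc_1/\ln(1/v)$, such that
\[
\tilde u_1=u_1\cos\gamma+\xi\sin\gamma
\]
leaves $V$ with probability at least $c_1/4$ when $u_1$ is uniform in $V$ and $\xi$ is a uniform unit vector orthogonal to $u_1$. Let $\alpha(u)$ and $\alpha_X(u)$ be the probabilities of $\tilde u_1\notin V$ and of $\tilde u_1\in X$ for this uniform $\xi$, given $u_1=u$. Then $\int_V\alpha\ge c_1v/4$ and $\int\alpha_X=|X|$.

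For the coupling, write $u_2=au_1+\sqrt{1-a^2}\,w$ with $a=-1/n$. Draw $\xi\perp u_1$ uniformly subject to
\[
\xi\cdot w=b:=\sqrt{\frac{1+a}{1-a}}\,\tan\frac\gamma2 ,
\]
and put $\tilde u_2=u_1+u_2-\tilde u_1$. The constraint makes $\tilde u_2$ a unit vector. The construction is rotation invariant and symmetric in the two indices. For small $c_1$ we have $b\le1/4$ and $b^2\ln(1/v)\le1$.

Given $u_1=u$, the pair $(w,\xi)$ is governed by ${\cal T}_b$ on the sphere of $u^\perp$. The directions of two Gaussian vectors with correlation $b$ are governed by a mixture of the ${\cal T}_{a'}$ with $\E|a'-b|\le C/\sqrt n$. By eq.~\ref{lip}, passing to the Gaussian pair changes the two probabilities below by at most $C\sqrt{v(u)/n}$. Eq.~\ref{hyper} with exponents $(1-2b^2,\frac12)$ and $(1+b^2,2)$ now gives
\begin{align*}
\Pr(u_2\in V,\ \tilde u_1\notin V\mid u_1=u)&\ge c\,v\,\alpha(u)^2\,1\{v(u)\ge v/2\}-C\sqrt{v(u)/n},\\
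\Pr(u_2\in V,\ \tilde u_1\in X\mid u_1=u)&\le C(v+v(u))\sqrt{\alpha_X(u)}+C\sqrt{v(u)/n}.
\end{align*}
Integrate over $u\in V$, using eq.~\ref{slice} and the Schwarz inequality. The first integral is at least $v^2(c-C/\sqrt{nv})$. The second is at most $Cv^2(\sqrt{|X|/v}+1/\sqrt{nv})$, and the same bound holds for $\tilde u_2$. Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}]
Let $\nu_N=k^{-1}\sum\delta_{h_i}$, summed over the finite fields, and let $\nu_N^I$ be the same measure for $\mu^I$. Since $1-m_i^2\le4p_i$, both $\int\cosh^{-2}h\,d\nu_N$ and $|W_\theta|/k$ are bounded in $L^5$. Pass to a subsequence along which $\nu_N$ converges in law, in the vague topology, to some $\nu$. It suffices to prove that
\begin{equation}\label{goal}
\nu(dh)=a\,e^h\,dh\quad\text{for a random }a\ge0 .
\end{equation}
Indeed, by Lemma~\ref{tail} large fields contribute negligibly to either side of eq.~\ref{profile}. The substitution $y=\tanh h$ turns $e^h\cosh^{-2}h\,dh$ into $\sqrt{(1+y)/(1-y)}\,dy$, which has mass $\pi$. Uniform integrability then gives convergence in $L^1$.

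Given the observations, the two possible values $\pm|h_i|$ of $h_i$ have probabilities in the ratio $e^{2|h_i|}$. By eq.~\ref{Gbound} and the law of large numbers, $\nu=e^h\sigma$ with $\sigma$ even. Fatou's lemma gives $\int d\sigma/\cosh h<\infty$.

Let $\Psi$, with values in $[0,1]$, be a uniformly continuous function of finitely many integrals of continuous compactly supported functions. Fix $\theta$ and $n$. In probability, all but $o(k^n)$ of the $n$-tuples $I\subset W_\theta$ satisfy
\begin{equation}\label{local}
\Big\|\mu_I-\bigotimes_{i\in I}\mu_i\Big\|=o(1),\qquad\Psi(\nu_N^I)=\Psi(\nu_N)+o(1).
\end{equation}
The first statement follows from eq.~\ref{dec}. It implies $\mu_I(B_I)\ge\theta^n/2$, so any index whose field is bounded under $\mu^I$ lies in $W_{\theta'}$ for a fixed $\theta'$. Eq.~\ref{dec} for $(n+1)$-tuples in $W_{\theta'}$ then gives the second statement.

We now show that $\sigma^{\otimes4}$ is $T$-invariant. Let $F$ be a continuous compactly supported function of the seven numbers $\ln L_I(S)$, with $S$ even and nonempty. By Lemma~\ref{four}, the quantity
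\begin{equation}\label{sum}
k^{-4}\,\E\sum_{I\text{ hidden}}F(\ln L_I)\,\Psi(\nu_N^I)
\end{equation}
is unchanged when complementary pairs are exchanged. Where $F\ne0$, all eight weights of the parity class of $B_I$ are comparable. For each hidden $i\notin W_\theta$, apply Lemma~\ref{count} to $\mu$ restricted to the less likely value of $x_i$. The quadruples not contained in $W_\theta$ then contribute at most
\[
Ck^{-4}\,\E|\Delta|^3Z_\theta\le C\|Z_\theta\|_{5/2}/k,
\]
which is negligible as $\theta\to0$ by Lemma~\ref{tail}. For the others we use eq.~\ref{local} and the uniform integrability of $(|W_\theta|/k)^4$. It follows that eq.~\ref{sum} tends to
\[
\E\,\Psi(\nu)\int F\Big(\big(-2\textstyle\sum_{i\in S}h_i\big)_S\Big)\,d\nu^{\otimes4}.
\]
As $F$ and $\Psi$ are arbitrary, $\nu^{\otimes4}$ is almost surely $T$-invariant. So is $\sigma^{\otimes4}$, because $T$ preserves $\sum h_i$. By Lemma~\ref{kac}, either eq.~\ref{goal} holds or $\nu$ has finite positive mass.

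To exclude the second possibility, we rotate the revealed coordinates. We may assume $tN/2\le|K|\le2tN$. The complementary event has probability at most $2e^{-c\varepsilon N}$, which is smaller than any power of $k/N$. For $x\in\R^K$ with $|x|^2=|K|$, put
\[
{\cal L}(x)=\sum_y\Lambda(x,y)\Big/\sum_y\Lambda(B_K,y),
\]
where $y$ runs over binary vectors on the hidden indices. The unit vectors $e\in\R^K$ with $e\cdot B_K=1$ form a copy of the unit sphere of $\R^n$, with $n=|K|-1$. Orthogonal pairs $(e,e')$ correspond to inner product $-1/n$. For such a pair write
\[
L_1={\cal L}(B_K-2e),\quad L_2={\cal L}(B_K-2e'),\quad L_{12}={\cal L}(B_K-2e-2e'),
\]
and $h(e)=-\frac12\ln L_1$. If $e,e'$ are signed coordinate vectors, these are the ratios $L_I(S)$ of the problem in which those two indices are hidden.

Rotations of $\R^K$ that fix $B_K$ leave $\nu_N$ unchanged. We use eq.~\ref{field} to turn $e$ into a signed coordinate vector, and then move that index out of $K$. For bounded measurable $g$ this gives
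\begin{equation}\label{palm}
\E\Big[\frac{(1-t)|K|}{tk}\,\Psi(\nu_N)\int g(h(e))\,de\Big]=\frac1k\,\E\sum_{i\notin K}\Psi(\nu_N^i)\,g(h_i)+o(1),
\end{equation}
where $o(1)$ accounts for the discarded event. For continuous $g$ of compact support, the right side tends to $\E\,\Psi(\nu)\int g\,d\nu$ by eq.~\ref{local}. The same argument applies to pairs. The expected measure of the pairs $(e,e')$ for which $(L_1,L_2,L_{12})$ lies in a given set is at most $CN^{-2}$ times the expected number of hidden pairs with that property.

Fix an integer $M\ge1$ and put
\[
V=\{|h(e)|\le M\},\qquad X=\{h(e)<-M\}\cup\{M<h(e)\le3M+1\}.
\]
Call a pair \emph{coupled} if $L_1,L_2\le e^{2M}$ and $|L_{12}-L_1L_2|\ge e^{-4M}/4$. Let $\chi$ be the measure of the coupled pairs $(e,e')$. A coupled hidden pair with $L_{12}\le A$ has covariance bounded away from zero, so there are $o(k^2)$ of these on average. If $L_{12}>A$, with $A$ large in terms of $M$ and $\theta$, both indices are counted in $Z_\theta$. Lemma~\ref{tail} therefore gives $\E\chi=o(k^2/N^2)$.

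In a hidden pair with $L_1,L_2\in[e^{-2M},e^{2M}]$, both indices have $\mu(x_i\ne B_i)$ bounded below. The number of such indices is at most $C_M(|\Delta|+\av{|\Delta|})$, so there are $O(k^2)$ such pairs on average. By eq.~\ref{slice}, the pairs in $V\times V$ have measure at least $1/5$ when $|V|>1/2$. Hence $\Pr(|V|>1/2)=O(k^2/N^2)$.

Now apply Lemma~\ref{sphere} for fixed data. The two pairs have the same sum, and thus the same $L_{12}$. On the event of that lemma, the first pair has $L_1L_2\ge e^{-4M}$, while the second has $L_1L_2\le e^{-4M-2}$. All four single ratios are at most $e^{2M}$. So at least one of the pairs is coupled, and $2\chi\ge c|V|^2$ whenever the lemma applies. In all cases,
\[
|V|\le C|X|+C\sqrt\chi+C/n+1\{|V|>1/2\},
\]
with $C$ independent of $M$. The last three terms have mean $o(k/N)$.

Insert this bound in eq.~\ref{palm} and let $N\to\infty$, using Lemma~\ref{tail} for the very negative fields. We obtain
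\[
\E\,\Psi(\nu)\,\nu\{|h|<M\}\le C\,\E\,\Psi(\nu)\,\nu\{|h|\ge M,\ h\le3M+1\}.
\]
Both sides are finite and $\Psi$ is arbitrary. So almost surely $\nu\{|h|<M\}\le C\nu\{|h|\ge M\}$ for every $M$. A finite measure with this property is zero. This proves eq.~\ref{goal}.
\end{proof}

The field can be removed from the conclusion of Theorem~\ref{few} whenever it lowers $\E n_G$ by only $o(k)$. Indeed, the unperturbed means $m_i^0=\E[m_i\mid D]$ then satisfy $\E\sum_i(m_i-m_i^0)^2=o(k)$. Replacing $m$ by $m^0$ therefore changes the left side of eq.~\ref{profile} by $o(k)$ if $f$ vanishes near $\pm1$. The total masses have the same mean up to $o(k)$, so the contribution near $\pm1$ is negligible for $m^0$ as well.

Our results also sharpen the general bound $n_G\le2n_{bb}$. In the Gaussian channel, $n_G/n_{bb}$ is the mean of the increasing function $e^{h}/\cosh h$ under the weight $e^{-h-h^2/2r}$ on $h>0$. It thus increases from $1$ to $\pi/2$ with $r$. For isotropic data in a small field, Gibbs learning consequently makes at most $\pi/2$ times the optimal number of errors, up to $o(N)$ in general and up to $o(k)$ under the hypotheses of Theorem~\ref{few}. We do not know whether the logarithmic factor in those hypotheses is necessary. It also remains to extend Theorem~\ref{main} to continuous priors, for which our entropy bound and our construction of words with equal Gram matrices both fail.

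\begin{thebibliography}{99}
\bibitem{CVO} M. Copelli, C. Van den Broeck and M. Opper, Bayes-optimal performance in a discrete space, arXiv:cond-mat/9906356.
\bibitem{Tanaka} T. Tanaka, \emph{IEEE Trans. Inform. Theory} {\bf 48}, 2888 (2002).
\bibitem{GV} D. Guo and S. Verd\'u, \emph{IEEE Trans. Inform. Theory} {\bf 51}, 1983 (2005).
\bibitem{RP} G. Reeves and H. D. Pfister, \emph{Proc. IEEE Int. Symp. Inform. Theory}, 665 (2016).
\bibitem{LM} M. Lelarge and L. Miolane, \emph{Probab. Theory Related Fields} {\bf 173}, 859 (2019).
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, \emph{Proc. Natl. Acad. Sci. USA} {\bf 116}, 5451 (2019).
\bibitem{LFSW} Y. Li, Z. Fan, S. Sen and Y. Wu, Random linear estimation with rotationally-invariant designs: asymptotics at high temperature, arXiv:2212.10624.
\bibitem{Reeves} G. Reeves, Additivity of information in multilayer networks via additive Gaussian noise transforms, arXiv:1710.04580.
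\bibitem{Semerjian} G. Semerjian, Some observations on the ambivalent role of symmetries in Bayesian inference problems, arXiv:2501.07975.
\bibitem{Montanari} A. Montanari, \emph{Eur. Trans. Telecommun.} {\bf 19}, 385 (2008).
\bibitem{BCO} V. Bapst and A. Coja-Oghlan, \emph{Random Structures Algorithms} {\bf 49}, 694 (2016).
\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory} (Springer, 1986).
\bibitem{Schoenberg} I. J. Schoenberg, \emph{Ann. of Math.} {\bf 39}, 811 (1938).
\bibitem{Widder} D. V. Widder, \emph{The Laplace Transform} (Princeton, 1941), Chapter VI.
\bibitem{Kac} M. Kac, \emph{Amer. J. Math.} {\bf 61}, 726 (1939).
\bibitem{KR} B. Klartag and O. Regev, \emph{Proc. 43rd ACM Symp. Theory of Computing}, 31 (2011).
\bibitem{Nelson} E. Nelson, \emph{J. Funct. Anal.} {\bf 12}, 211 (1973).
\bibitem{Borell} C. Borell, \emph{Math. Z.} {\bf 180}, 225 (1982).
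\end{thebibliography}

\end{document}
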